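\documentclass[journal,11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\be}{{\bm e}}
\newcommand{\bg}{{\bm g}}
\newcommand{\bp}{{\bm p}}
\newcommand{\bA}{{\bm A}}
\newcommand{\bD}{{\bm D}}
\newcommand{\bG}{{\bm G}}
\newcommand{\bU}{{\bm U}}
\newcommand{\bdel}{{\bm\delta}}
\newcommand{\bzeta}{{\bm\zeta}}
\newcommand{\bxi}{{\bm\xi}}
\newcommand{\bet}{{\bm\eta}}
\newcommand{\bsig}{{\bm\sigma}}
\newcommand{\hx}{\hat{\bm x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{On the Best Fixed Update Order for Exact Block Coordinate Descent in Convex Optimization}
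\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider block coordinate descent (BCD) with exact block minimization, applied to the sum of a smooth convex function and a convex function that is separable over $K$ blocks. We ask how fast it can converge when the update order is fixed independently of the data. Scale the block Lipschitz constants to one, and let $L\le K$ be the global Lipschitz constant and $\mu$ the quadratic growth modulus. Random sampling needs $O(K/\mu)$ updates per digit of accuracy. We prove that, for sufficiently small $\mu$, every fixed order needs $\Omega(K^2L/\mu)$ updates on some smooth strongly convex problem. Hence the cyclic order is optimal in this class, and no fixed order reduces its gap of up to $K^2$ with random sampling. For structured problems we construct faster essentially cyclic orders. Suppose that the objective is $\gamma$-strongly convex in each block. If the smooth part is $h(\bA\bx)$, with $h$ and the blocks of $\bA$ normalized, then $O(K^2/\mu+K^{5/2}/\sqrt\gamma)$ updates suffice, and the first term is optimal. For least squares with any separable convex regularizer, such as the LASSO and the group LASSO, $K^{4/3+o(1)}/\mu+K^{13/6+o(1)}/\sqrt\gamma$ updates suffice. The cyclic order can need $\Omega(K^3/\mu)$ updates in both classes.
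\end{abstract}

\section{Introduction}
Consider a convex problem whose variable $\bx=(\bx_1,\dots,\bx_K)\in\mathbb R^n$ is split into $K\ge2$ blocks,
\begin{equation}
\min_{\bx}\ F(\bx)=f_1(\bx)+f_2(\bx),\qquad f_1(\bx)=\sum_{k=1}^K d_k(\bx_k).\label{eq:main}
\end{equation}
Here $f_2$ is smooth and convex. Each $d_k$ is closed, proper and convex, and may encode constraints. At step $t$, the block coordinate descent (BCD) method obtains $\bx^t$ from $\bx^{t-1}$ by minimizing $F$ exactly over one block $\omega_t$. A \emph{fixed order} is any sequence $\omega_1,\omega_2,\dots$ chosen without looking at the problem data. It need not be periodic, and it may depend on the target accuracy and on the constants that define the problem class.

Kadkhodaie, Sanjabi and Luo \cite{KSL14} proved that cyclic and essentially cyclic BCD converge linearly under a local error bound and block strong convexity. Extending \cite{LT93}, they regard a cycle as one step of an approximate proximal splitting (APS) method. Their bound on the error of this step grows with $K$. This raises the question of how much of the loss is unavoidable, and whether some essentially cyclic order is better than the cyclic one.

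\subsection{Motivating Applications}
The answer depends on the structure of $f_2$. Besides the general case we study two nested classes. In both, $\bA=[\bA_1,\dots,\bA_K]$, and $\bx$ is scaled so that $\|\bA_k\|\le1$ for all $k$.

{\it Composite Problems:} Here $f_2(\bx)=h(\bA\bx)$, where $h$ is convex and $\nabla h$ is $1$-Lipschitz. Examples are logistic and Huber regression with an $\ell_1$ or a group penalty.

{\it Least Squares Problems:} Here $f_2(\bx)=\frac12\|\bA\bx-\bm b\|^2$, and the $d_k$ are still arbitrary. Examples are the LASSO, the group LASSO and box constrained convex quadratic programs.

\subsection{Update Orders for the BCD Method}
We scale the block Lipschitz constants of $\nabla f_2$ to one. Let $L\in[1,K]$ be its global Lipschitz constant, and let $\mu$ be the modulus of strong convexity, or more generally of quadratic growth. In this section we count block updates and omit the factor $\ln(1/\epsilon)$ for relative accuracy $\epsilon$.

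Independent uniform sampling needs $O(K/\mu)$ updates \cite{Nes12,RT14}. This is proved for proximal gradient steps, and the proof applies to exact minimization, which decreases $F$ at least as much. Random permutations are studied in \cite{LW19,RPCD26}. The bounds for the cyclic order are much weaker \cite{BT13,HWRL17,SH15}. Sun and Ye \cite{SY21} showed that the gap is real: on a quadratic with small $\mu$, the cyclic order needs $\Omega(K^3/\mu)$ updates, whichever permutation it repeats. The same holds for forward and backward sweeps \cite{XXS21}.

Sun and Ye asked whether there is a fundamental gap between deterministic and randomized coordinate descent. Oracle lower bounds of the kind proved in \cite{WS16} cannot settle this for small $\mu$. They apply to accelerated methods too, so they grow only as $1/\sqrt\mu$.

\subsection{Our Contribution}
We determine the complexity of the best fixed order for general and for composite problems when $\mu$ is small, and we improve the exponent further for least squares. The table gives the worst-case counts for $\mu$-strongly convex $F$ and sufficiently small $\mu$. Its middle column is the contribution of this paper.
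\begin{center}
\begin{tabular}{l|ccc}
Smooth part & Cyclic order & Best fixed order & Random sampling\\ \hline
General & $O(K^2L/\mu)$ & $\Theta(K^2L/\mu)$ & $O(K/\mu)$\\
Composite & $\Theta(K^3/\mu)$ & $\Theta(K^2/\mu)$ & $O(K/\mu)$\\
Least squares & $\Theta(K^3/\mu)$ & at most $K^{4/3+o(1)}/\mu$ & $O(K/\mu)$
\end{tabular}
\end{center}

The first row (Theorem \ref{thm:lower} and Corollary \ref{cor:minimax}) answers the question of Sun and Ye for exact BCD with a fixed order on smooth convex problems. When $L=K$, every fixed order loses the full factor $K^2$. The hard function depends on the order and is not quadratic, and $\mu$ must lie below a fixed negative power of $K\ln(1/\epsilon)$. Data-dependent rules, such as greedy selection, are not covered.

The other two rows (Theorems \ref{thm:comp} and \ref{thm:ls}) cover the applications treated in \cite{KSL14}. They show that a change of order alone improves the worst-case rate by a factor $K$, or by $K^{5/3-o(1)}$. The orders are explicit and depend only on $K$. These upper bounds hold from any starting point, for all block dimensions and all separable convex regularizers. They need only quadratic growth and block strong convexity, and they contain a second term that depends on the block modulus. To our knowledge, the last row gives the first fixed order whose worst-case bound on this non-smooth class is below the $K^2/\mu$ block gradient evaluations of the unaccelerated proximal gradient method.

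\section{Preliminaries}
\subsection{Assumptions}
Let $X^*\ne\emptyset$ be the solution set of \eqref{eq:main}, $F^*$ the optimal value, and $\varphi(\bx)$ the distance from $\bx$ to $X^*$. The starting point satisfies $F(\bx^0)<\infty$.
\begin{itemize}
\item {\bf (A1) Smoothness:} $\nabla_kf_2$ is $1$-Lipschitz in $\bx_k$ for every $k$, and $\nabla f_2$ is $L$-Lipschitz, with $1\le L\le K$.
\item {\bf (A2) Quadratic Growth:} $F(\bx)-F^*\ge\frac\mu2\varphi(\bx)^2$ on the set $\{F\le F(\bx^0)\}$, with $0<\mu\le1$.
\item {\bf (A3) Block Strong Convexity:} On that set, $F$ is $\gamma$-strongly convex in each block, with $0<\gamma\le1$.
\end{itemize}
The first part of (A1) implies the second with $L=K$ \cite{Nes12}, and composite problems satisfy (A1). Condition (A2) is the growth form of the error bound used in \cite{KSL14}; see \cite{DL18}. It holds for the LASSO, the group LASSO and the logistic group LASSO with positive weights \cite{Tse10,ZS17}. For these problems (A3) holds if each $\bA_k$ has full column rank. A $\mu$-strongly convex $F$ satisfies (A2), and (A3) with $\gamma=\mu$.

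Relative accuracy $\epsilon\in(0,1/2]$ means $F(\bx^t)-F^*\le\epsilon\,(F(\bx^0)-F^*)$. For a composite problem we write $\by^t=\nabla h(\bA\bx^t)$.

\subsection{Sufficient Decrease and the Cyclic Order}
\begin{lemma}\label{lm:dec}
Assume (A1) and (A3). Let $k=\omega_t$ and $\Delta_t=F(\bx^{t-1})-F(\bx^t)$. Then $-\nabla_kf_2(\bx^t)\in\partial d_k(\bx_k^t)$ and
\[
\Delta_t\ge\frac\gamma2\|\bx^t-\bx^{t-1}\|^2,\qquad
\Delta_t\ge\frac1{2L}\|\nabla f_2(\bx^t)-\nabla f_2(\bx^{t-1})\|^2 .
\]
For a composite problem, also $\Delta_t\ge\frac12\|\by^t-\by^{t-1}\|^2$.
\end{lemma}
\begin{IEEEproof}
The inclusion is the optimality condition of the step, and the first inequality follows from (A3). The inclusion gives
$\Delta_t\ge f_2(\bx^{t-1})-f_2(\bx^t)-\ip{\nabla f_2(\bx^t)}{\bx^{t-1}-\bx^t}$.
For a convex function with $L$-Lipschitz gradient, such a linearization error is at least $1/(2L)$ times the squared change of the gradient \cite[Theorem 2.1.5]{Nes04}. Apply this to $f_2$ and to $h$.
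\end{IEEEproof}

For one period of a periodic order, let $\Delta$ be the decrease of $F$ and let $\Gamma$ be the remaining gap $F-F^*$. If $\Gamma\le Q\Delta$ in every period, then each period multiplies the gap by at most $Q/(1+Q)$. So $\lceil(1+Q)\ln(1/\epsilon)\rceil$ periods suffice. The next bound uses a standard argument (cf.\ \cite{HWRL17}).

\begin{proposition}\label{prop:cyc}
Under (A1)--(A3), the cyclic order needs $O(K^2L\mu^{-1}\ln(1/\epsilon))$ updates.
\end{proposition}
\begin{IEEEproof}
Number the steps of a cycle $1,\dots,K$. The vector $\bg$ with blocks $\nabla_kf_2(\bx^K)-\nabla_kf_2(\bx^k)$ lies in $\partial F(\bx^K)$. By Lemma \ref{lm:dec},
$\|\bg\|^2\le K\sum_t\|\nabla f_2(\bx^t)-\nabla f_2(\bx^{t-1})\|^2\le2KL\Delta$.
Since $\Gamma\le\|\bg\|\varphi(\bx^K)\le\|\bg\|\sqrt{2\Gamma/\mu}$, we get $\Gamma\le4KL\Delta/\mu$.
\end{IEEEproof}

\section{The Product Orders}\label{sec:orders}
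Let $q=2^\ell$ be the smallest power of two with $q\ge K$. Add $q-K$ empty blocks, whose updates do nothing, and number the blocks $0,\dots,q-1$. Identify these integers with the field $\mathbb F_q$ by reading binary digits as coordinates in a fixed basis. We write $\odot$ for the field product. The dyadic intervals of length $2^\nu$ are then the cosets of the additive subgroup $H_\nu=\{0,\dots,2^\nu-1\}$.

\begin{definition}{\bf (Product Orders)}
Fix $s\in\{1,2,\dots\}\cup\{\infty\}$. Define a word $W(I)$ for each dyadic interval $I\subseteq\{0,\dots,q-1\}$ as follows. Put $W(\{p\})=p$. If $|I|=2^\nu>1$ and $I$ has left half $I_0$ and right half $I_1$, let $V=W(I_0)W(I_1)$ and
\[
W(I)=\begin{cases}\overline V\,V&\text{if $s$ is finite and divides $\nu$},\\ V&\text{otherwise},\end{cases}
\]
where $\overline V$ is $V$ reversed. For $1\le j\le q-1$, \emph{row} $j$ is the word $W(\{0,\dots,q-1\})$ with each position $p$ replaced by the block $j\odot p$. The order runs through rows $1,\dots,q-1$ and then repeats. It is called the \emph{plain} product order if $s=\infty$, and the \emph{folded} product order if $s=\lceil\sqrt\ell\,\rceil$.
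\end{definition}

The plain order reads the multiplication table of $\mathbb F_q$. For $K=4$ its period is $0123\;0231\;0312$. In general, each block occurs $R=2^{\lfloor\ell/s\rfloor}$ times in a row, and the period has length $Rq(q-1)$.

The word $W(I)$ always ends with $W(I_0)W(I_1)$. Descending from the full interval therefore singles out, in each row, a \emph{final copy} of every $W(I)$. Induction along this descent gives three facts. Final copies of distinct intervals of equal length are disjoint. The final copy of $W(I_1)$ immediately follows that of $W(I_0)$. The final copy of $W(I)$ ends with the last occurrence of the position $\max I$ in the row.

The next identity is the classical design property of the rows.

\begin{lemma}\label{lm:design}
If the vectors $\bu_0,\dots,\bu_{q-1}$ sum to zero, then for $0\le\nu<\ell$,
\[
\sum_{j=1}^{q-1}\ \sum_{|I|=2^\nu}\Big\|\sum_{p\in I}\bu_{j\odot p}\Big\|^2=(q-2^\nu)\sum_k\|\bu_k\|^2 ,
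\]
where $I$ ranges over dyadic intervals.
\end{lemma}
\begin{IEEEproof}
Blocks $k\ne k'$ share an interval in row $j$ exactly when their difference in $\mathbb F_q$, divided by $j$, lies in $H_\nu\setminus\{0\}$. This happens for $2^\nu-1$ values of $j$. So the left side equals $(q-1)\sum_k\|\bu_k\|^2+(2^\nu-1)\sum_{k\ne k'}\ip{\bu_k}{\bu_{k'}}$, and the last sum is $-\sum_k\|\bu_k\|^2$.
\end{IEEEproof}

\section{Linear Convergence under the Product Orders}\label{sec:upper}
In this section the problem is composite and (A2)--(A3) hold. As in \cite{KSL14}, we combine sufficient decrease with a cost-to-go estimate. The gain comes from cancellation among the errors of different rows.

Fix one period and put $M=q-1$. Let $\bx^{(j)}$ and $\by^{(j)}$ be the values at the end of row $j$. Let $\Delta^{(j)}$ be the decrease of $F$ during that row, so that $\Delta=\sum_j\Delta^{(j)}$. Let $t(j,k)$ be the last step of row $j$ that updates block $k$, and define
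\[
\bzeta^j_k=\by^{(j)}-\by^{t(j,k)},\qquad \bar\bzeta^j=\frac1q\sum_k\bzeta^j_k,\qquad
\be^j_k=\bA_k^T(\bzeta^j_k-\bar\bzeta^j).
\]
Call a dyadic interval \emph{left} if it is the left half of its parent. For a left interval $I$ with sibling $I'$, let $\bD^j(I)$ be the change of $\by$ over the final copy of $W(I')$ in row $j$. Telescoping along the dyadic intervals that contain $p$ gives
\begin{equation}
\bzeta^j_{j\odot p}=\sum_{I\text{ left},\ p\in I}\bD^j(I).\label{eq:tel}
\end{equation}
Suppose that the numbers $\theta_\nu\ge1$ satisfy, in every row of every period,
\begin{equation}
\sum_{I\text{ left},\ |I|=2^\nu}\|\bD^j(I)\|^2\le\theta_\nu\Delta^{(j)}\qquad(0\le\nu<\ell),\label{eq:theta}
\end{equation}
and put $\kappa=\sum_{\nu<\ell}\sqrt{\theta_\nu}$. By \eqref{eq:tel}, $\|\bzeta^j_k\|\le\kappa\sqrt{\Delta^{(j)}}$. We first express the rate in terms of $\kappa$, and then bound $\kappa$ for each order.

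\begin{lemma}\label{lm:avg}
For every $m\le M$ we have $\|\sum_{j\le m}\be^j\|\le\kappa\sqrt{M\Delta}$.
\end{lemma}
\begin{IEEEproof}
The vectors $\bu_k=\sum_{j\le m}(\bzeta^j_k-\bar\bzeta^j)$ sum to zero. By \eqref{eq:tel}, \eqref{eq:theta}, the Cauchy--Schwarz inequality and Lemma \ref{lm:design},
\begin{align*}
\sum_k\|\bu_k\|^2=\sum_{j\le m}\sum_k\ip{\bzeta^j_k}{\bu_k}
&=\sum_{\nu<\ell}\sum_{j\le m}\sum_{I\text{ left},\,|I|=2^\nu}\Big\langle\bD^j(I),\sum_{p\in I}\bu_{j\odot p}\Big\rangle\\
&\le\sum_{\nu<\ell}\sqrt{\theta_\nu\Delta}\,\Big(M\sum_k\|\bu_k\|^2\Big)^{1/2}.
\end{align*}
The claim follows because $\|\bA_k\|\le1$.
\end{IEEEproof}

\begin{lemma}\label{lm:ctg}{\bf (Cost-to-go)}
In every period, $\Gamma\le\big(2\kappa^2/(\mu M)+8\kappa\sqrt{R/\gamma}\big)\Delta$. Hence the number of updates needed is
\begin{equation}
O\Big(\Big(\frac{Rq\kappa^2}{\mu}+\frac{R^{3/2}q^2\kappa}{\sqrt\gamma}\Big)\ln\frac1\epsilon\Big).\label{eq:count}
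\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\bx^*$ be the solution nearest to $\bx^{(M)}$. Fix $j$ and $k$, and put $t=t(j,k)$. Block $k$ does not change in the rest of the row. So Lemma \ref{lm:dec} gives
\[
d_k(\bx^{(j)}_k)-d_k(\bx_k^*)\le-\ip{\bA_k^T\by^t}{\bx^{(j)}_k-\bx^*_k}.
\]
Convexity of $h$, used at $\bA\bx^{(j)}$ and at $\bA\bx^t$, gives
\[
f_2(\bx^{(j)})-f_2(\bx^*)\le\ip{\by^t}{\bA(\bx^{(j)}-\bx^*)}+\ip{\bzeta^j_k}{\bA(\bx^{(j)}-\bx^t)}.
\]
A row has $Rq$ steps, so $\|\bA(\bx^{(j)}-\bx^t)\|^2\le2Rq\Delta^{(j)}/\gamma$ by Lemma \ref{lm:dec}. Sum the first inequality over $k$ and average the second over $k$. Adding the results yields
\[
\Gamma\le F(\bx^{(j)})-F^*\le\ip{\be^j}{\bx^{(j)}-\bx^*}+\kappa\sqrt{2Rq/\gamma}\,\Delta^{(j)}.
\]
Summation by parts gives
\[
\sum_{j=1}^M\ip{\be^j}{\bx^{(j)}-\bx^*}
=\Big\langle\sum_{j\le M}\be^j,\bx^{(M)}-\bx^*\Big\rangle-\sum_{m<M}\Big\langle\sum_{j\le m}\be^j,\bx^{(m+1)}-\bx^{(m)}\Big\rangle .
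\]
Each block is updated $R$ times in a row, so $\|\bx^{(m+1)}-\bx^{(m)}\|^2\le2R\Delta^{(m+1)}/\gamma$. These distances therefore sum to at most $\sqrt{2RM\Delta/\gamma}$. Using Lemma \ref{lm:avg}, dividing by $M$, and noting that $\sqrt q/M\le\sqrt2$, we obtain
\[
\Gamma\le\kappa\sqrt{\Delta/M}\,\varphi(\bx^{(M)})+4\kappa\sqrt{R/\gamma}\,\Delta .
\]
By (A2), the first term is at most $\Gamma/2+\kappa^2\Delta/(\mu M)$. This proves the inequality. Since a period has $RqM$ steps, \eqref{eq:count} follows.
\end{IEEEproof}

\begin{theorem}\label{thm:comp}
For a composite problem satisfying (A2)--(A3), BCD with the plain product order reaches relative accuracy $\epsilon$ within
\[
O\Big(\Big(\frac{K^2}{\mu}+\frac{K^{5/2}}{\sqrt\gamma}\Big)\ln\frac1\epsilon\Big)
\]
updates. The hidden constant is absolute.
\end{theorem}
\begin{IEEEproof}
Here $R=1$, and $\bD^j(I)$ is a sum of $|I|$ increments of $\by$. By Lemma \ref{lm:dec}, \eqref{eq:theta} holds with $\theta_\nu=2^{\nu+1}$. So $\kappa\le4\sqrt q$ in \eqref{eq:count}.
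\end{IEEEproof}

For least squares, where $\by=\bA\bx-\bm b$, folding reduces $\theta_\nu$. Put $B=2^s$. If $|I|=B^{i+1}$ and $I$ splits into consecutive intervals $I_1,\dots,I_B$ of length $B^i$, then each $W(I_m)$ is a palindrome and
\begin{equation}
W(I)=W(I_B)\cdots W(I_1)\,W(I_1)\cdots W(I_B).\label{eq:pal}
\end{equation}
We apply the APS viewpoint recursively, treating each $W(I_m)$ as one inexact update of a merged block.

Fix a row. Write $\bx_I$, $\bA_I$ and $d_I$ for the variables, columns and regularizer of the blocks at the positions in $I$. For a run $P$ of the word $W(I)$, let $E(P)$ be the decrease of $F$, let $\bdel(P)$ be the change of $\bx_I$, and put $\bD(P)=\bA_I\bdel(P)$. Let $\by(P)$ be the final value of $\by$. Let $\bg(P)$ have blocks $-\bA_k^T\by^t$, where $t$ is the last update of block $k$ in $P$. Then $\bg(P)$ is a subgradient of $d_I$ at the final point, and
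\[
\be(P)=\bg(P)+\bA_I^T\by(P)
\]
is the error in the optimality condition of the merged block. We bound its pairing with the displacements of runs, instead of its norm.

\begin{lemma}\label{lm:fold}
Consider a least squares problem. Put $\phi_i=2\cdot6^iB^{i/3}$ and $\psi_i=B^{1/3}\phi_i$. If $|I|=B^i$, and $P,P'$ are runs of $W(I)$ in the same row, possibly equal, then
\begin{equation}
\|\bD(P)\|^2\le\phi_iE(P),\qquad|\ip{\be(P')}{\bdel(P)}|\le\psi_i\sqrt{E(P)E(P')}.\label{eq:fold}
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $i=0$ we have $\be(P')=\bm0$, and the first bound is Lemma \ref{lm:dec}. Assume \eqref{eq:fold} for $i$, and let $|I|=B^{i+1}$. Following \eqref{eq:pal}, split $P$ as $P_B^-\cdots P_1^-P_1^+\cdots P_B^+$, and put
\[
\bU_m=\sum_{m'\le m}\big(\bD(P_{m'}^-)+\bD(P_{m'}^+)\big).
\]
Fix $m$, and mark the quantities of $P_m^\pm$ by the superscript $\pm$. Since $\by^+-\by^-=\bU_m-\bD^-=\bU_{m-1}+\bD^+$,
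\begin{equation}
\|\bU_m\|^2-\|\bU_{m-1}\|^2=2\ip{(\be^+-\be^-)+(\bg^--\bg^+)}{\bdel^-+\bdel^+}+\|\bD^-\|^2-\|\bD^+\|^2.\label{eq:mirror}
\end{equation}
The variable $\bx_{I_m}$ does not change between $P_m^-$ and $P_m^+$. Let $d^0,d^1,d^2$ be the values of $d_{I_m}$ before, between and after these two runs. Convexity gives
\[
-\ip{\bg^+}{\bdel^-+\bdel^+}\le d^0-d^2,\qquad\ip{\bg^-}{\bdel^+}\le d^2-d^1 .
\]
Expanding the quadratic gives $E^-=d^0-d^1+\ip{\bg^--\be^-}{\bdel^-}+\frac12\|\bD^-\|^2$. Therefore
\[
\ip{\bg^--\bg^+}{\bdel^-+\bdel^+}\le E^-+\ip{\be^-}{\bdel^-}-\tfrac12\|\bD^-\|^2 .
\]
Substituting in \eqref{eq:mirror} and using the induction hypothesis, we find
\begin{align*}
\|\bU_m\|^2-\|\bU_{m-1}\|^2&\le2E^-+2\ip{\be^+}{\bdel^-+\bdel^+}-2\ip{\be^-}{\bdel^+}\\
&\le(2+4\psi_i)(E^-+E^+).
\end{align*}
Now $2+4\psi_i\le6\psi_i=\phi_{i+1}$. So $\|\bU_m\|^2\le\phi_{i+1}E(P)$ for every $m$. The case $m=B$ is the first claim.

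Split $P'$ in the same way, and call the runs in its second half $Q_1,\dots,Q_B$. On $I_m$, the vector $\be(P')$ equals $\be(Q_m)+\bA_{I_m}^T\sum_{m'>m}\bD(Q_{m'})$. Hence
\[
\ip{\be(P')}{\bdel(P)}=\sum_m\ip{\be(Q_m)}{\bdel(P_m^-)+\bdel(P_m^+)}+\sum_m\ip{\bD(Q_m)}{\bU_{m-1}}.
\]
By the Cauchy--Schwarz inequality, its absolute value is at most $\sqrt{E(P)E(P')}$ times
\[
\sqrt2\,\psi_i+\sqrt{B\phi_i\phi_{i+1}}=(\sqrt2+\sqrt6\,B^{1/3})\psi_i\le6B^{1/3}\psi_i=\psi_{i+1}.
\]
\end{IEEEproof}

\begin{theorem}\label{thm:ls}
For a least squares problem satisfying (A2)--(A3), BCD with the folded product order reaches relative accuracy $\epsilon$ within
\[
2^{O(\sqrt{\log K})}\Big(\frac{K^{4/3}}{\mu}+\frac{K^{13/6}}{\sqrt\gamma}\Big)\ln\frac1\epsilon
\]
updates. The hidden constant is absolute.
\end{theorem}
\begin{IEEEproof}
Let $|I|=2^\nu$ and $i=\lfloor\nu/s\rfloor$. Then $W(I)$ is a concatenation of at most $B$ words $W(I')$ with $|I'|=B^i$. By Lemma \ref{lm:fold}, \eqref{eq:theta} holds with $\theta_\nu=B\phi_i\le2^{s+1}6^{\ell/s}q^{1/3}$. For $s=\lceil\sqrt\ell\,\rceil$ this gives $\kappa^2\le2^{O(\sqrt\ell)}q^{1/3}$ and $R\le2^{\sqrt\ell}$. Substitute these in \eqref{eq:count}.
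\end{IEEEproof}

For the LASSO with unit columns, or the group LASSO with orthonormal groups, we may take $\gamma=1$. The count is then $K^{4/3+o(1)}\mu^{-1}\ln(1/\epsilon)$ whenever $\mu\le K^{-5/6}$.

Symmetric sweeps are a classical device for linear systems, where they make the iteration self-adjoint. The block symmetric Gauss--Seidel theorem of Li, Sun and Toh \cite{LST19} extends this to one non-smooth block. Lemma \ref{lm:fold} allows all blocks to be non-smooth, so no self-adjoint operator is available.

\section{A Lower Bound for Every Fixed Order}\label{sec:lower}
Given an order, we prescribe a slow trajectory and then find a convex function that produces it. The gradient is kept almost entirely on blocks that are not about to be updated. Hiding information in unvisited components is the idea behind the deterministic bounds of \cite{WS16}. Here the gradient pattern must also change as the order proceeds, and every change has to be paid for by a decrease of $F$. Spreading each change over about $K$ steps makes it cheap.

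Building a function from a prescribed trajectory is standard in performance estimation \cite{THG17}, and \cite{KHG23} applies that framework to cyclic methods. We need a sufficient condition for interpolation that controls the block Lipschitz constants. The next lemma is proved in the Appendix.

\begin{lemma}\label{lm:interp}
Let points $\hx^a$, vectors $\bg^a$ and numbers $f^a$ be given for $0\le a\le M$. Let $\bG$ be the matrix with columns $\bg^a$, and let $\bp^a$ be the vertices of the probability simplex $\mathcal P\subset\mathbb R^{M+1}$. Suppose that $\Psi$ is $C^2$ near $\mathcal P$ and
\begin{equation}
\bz^T\nabla^2\Psi(\bp)\bz\ge\max\Big\{\frac1L\|\bG\bz\|^2,\ \max_k\|(\bG\bz)_k\|^2\Big\}\qquad(\bp\in\mathcal P,\ \bz\in\mathbb R^{M+1}).\label{eq:hess}
\end{equation}
Suppose also that $D(a,b)\ge S(a,b)$ for all $a,b$, where
\[
D(a,b)=f^b-f^a-\ip{\bg^a}{\hx^b-\hx^a},\qquad S(a,b)=\ip{\nabla\Psi(\bp^a)-\nabla\Psi(\bp^b)}{\bp^a-\bp^b}.
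\]
Then there is a convex $f_2$ that satisfies (A1), has $\nabla f_2(\hx^a)=\bg^a$ for all $a$, and has all its gradients in the convex hull of the $\bg^a$.
\end{lemma}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0\ge1$ with the following property. Let $T\ge K\ge4$, $1\le L\le K$ and $0<\mu\le(K\ln T)^{-C_0}$. For every sequence $\omega_1,\dots,\omega_T$ there are a convex function $f_2$ of $K$ blocks, with total dimension at most $3T$ and satisfying (A1), and a non-optimal point $\bx^0$, such that BCD applied to $F=f_2+\frac\mu2\|\cdot\|^2$ obeys
\[
F(\bx^t)-F^*\ge\frac14\exp\Big(-\frac{C_0\,\mu\,t}{K^2L}\Big)\big(F(\bx^0)-F^*\big)\qquad(0\le t\le T).
\]
\end{theorem}
\begin{IEEEproof}
Put $\Lambda=\lceil\ln T\rceil$, $N=K^5\Lambda$ and $n_0=\lfloor K/4\rfloor$. An absolute constant $C_1\ge1$ is fixed in Step 5, and constants in $O(\cdot)$ do not depend on it. We write $O^*(Y)$ for a quantity of size at most $(K\ln T)^CY$, where $C$ is absolute. The constant $C_0$ is chosen last, so the finitely many factors $O^*(\mu^{1/4})$ below are as small as we need. We write $[\cdot]$ for the indicator of a condition.

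{\it Step 1: Shortening the order.} Delete each entry of the sequence that equals its predecessor. Cut the rest into \emph{rounds}, ending a round as soon as it contains all $K$ indices. Complete the last round by appending its missing indices. Call a round \emph{long} if it has more than $N$ entries. In each long round, delete everything except the first occurrence of each index.

Let $w_1,\dots,w_M$ be the result. Then $M\le2T$, $w_a\ne w_{a+1}$, and any $2N$ consecutive entries contain every index. Call a time $a$ \emph{special} if the second deletion removed entries between $w_a$ and $w_{a+1}$. Those entries all differ from $w_{a+1}$. The other times in $\{0,\dots,M\}$, including $0$ and $M$, are \emph{ordinary}. We shall construct $F$ and points $\hx^0,\dots,\hx^M$ such that, for $a\ge1$,
\begin{itemize}
\item[(i)] $\hx^a$ and $\hx^{a-1}$ differ only in block $w_a$;
\item[(ii)] $\nabla F(\hx^a)$ vanishes on block $w_a$, and if $a$ is special it vanishes outside block $w_{a+1}$.
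\end{itemize}
Since $F$ is strongly convex, BCD started at $\hx^0$ then visits these points in turn, and the deleted updates do nothing.

{\it Step 2: Gradient patterns and scales.} Let the \emph{knots} $0=t_1<\dots<t_J=M$ consist of $M$, the multiples of $n_0$ in $[0,M]$, and the times $a-1,a,a+1$ for each special $a$. Let $\pi_j$ be the piecewise linear function that is one at $t_j$ and zero at the other knots.

Define probability vectors $\bsig^j\in\mathbb R^K$ as follows. If $t_j$ is special, $\bsig^j$ is the unit vector at index $w_{t_j+1}$. If $t_j$ is ordinary, $\bsig^j$ is uniform on the indices that do not occur among the $w_a$ with $|a-t_j|<n_0$. There are at least $K/2$ such indices, so
\begin{equation}
|\sigma^j_k-1/K|\le1/K\qquad\text{for ordinary }t_j.\label{eq:sig}
\end{equation}

For $1\le a\le M$, let $n_a\le n_0$ be the length of the knot interval containing $[a-1,a]$. Put $r_0=1$ and
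\[
c_a=\begin{cases}\Lambda&\text{if $a$ or $a-1$ is special},\\ 1/(LKn_a^2)&\text{otherwise},\end{cases}
\qquad r_{a-1}^2=(1+2C_1\mu Kc_a)\,r_a^2 .
\]
Since $K^{-4}\le c_a\le\Lambda$, we have
\begin{equation}
r_b=(1+O^*(\mu))\,r_a\ \text{ if }|a-b|\le2N,\qquad\sum_{i>a}r_i^2\le K^3r_a^2/\mu.\label{eq:slow}
\end{equation}
In particular, the numbers $\rho_j=r_{t_j}$ satisfy $\rho_i^2\le2^{|i-j|}\rho_j^2$.

{\it Step 3: Points and gradients.} The variable is $\bx=(\bxi,\bet)\in\mathbb R^K\times\mathbb R^M$. Block $k$ consists of $\xi_k$ and of the $\eta_i$ with $w_i=k$. Let $\tau(k,a)$ be the last $i\le a$ with $w_i=k$, or $0$ if there is none. Then $a-\tau(k,a)<2N$. Define $\hx^a=(\bxi^a,\bet^a)$ and the values $F^a$ by
\[
\xi^a_k=\frac{r_{\tau(k,a)}}{\mu K},\qquad\eta^a_i=\mu^{-1/4}r_i\,[i>a],\qquad
F^a=\frac{r_a^2}{2\mu K}+\sqrt\mu\sum_{i>a}r_i^2 .
\]
Thus (i) holds. Let $\beta(a)=a-1$ if $a$ is ordinary, and $\beta(a)=\tau(w_{a+1},a)$ if $a$ is special. Put $\bar r_a=\mu\sum_k\xi^a_k$. We prescribe the gradient of $F$ at $\hx^a$ to be
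\[
\hat\bg^a=\Big(\bar r_a\sum_j\pi_j(a)\bsig^j,\ \bv^a\Big),
\]
where
\[
\mu^{-1/4}r_i\,v^a_i=Hr_a^2\big([i=a+1]-[i=\beta(a)]\big)+3N\sqrt\mu\,r_i^2\,[i>a,\ w_i=w_{a+1}].
\]
The positive number $H=O^*(1)$ is fixed in Step 5. The vector $\hat\bg^a$ has the support required in (ii). Indeed, for a special knot $t_j$ the function $\pi_j$ vanishes at every other integer. For an ordinary knot, $\pi_j(a)\ne0$ forces $\sigma^j_{w_a}=0$. The vector $\bv^a$ is supported on the blocks $w_{a+1}$ and $w_{\beta(a)}$.

The data for $f_2$ are $f^a=F^a-\frac\mu2\|\hx^a\|^2$ and $\bg^a=\hat\bg^a-\mu\hx^a$. By the choice of $\bar r_a$,
\begin{equation}
\ip{\bg^a}{(\bm1,\bm0)}=0.\label{eq:orth}
\end{equation}
Split $\bg^a=\bu^a+\tilde\bg^a$, where
\[
\bu^a=\sum_{t_j\text{ ordinary}}\pi_j(a)\rho_j\,(\bsig^j-\bm1/K,\ \bm0).
\]
By \eqref{eq:slow}, both $\|\bv^a\|$ and $\|\mu\bet^a\|$ are $O^*(\mu^{1/4}r_a)$. Also, $\bar r_a$, $\mu K\xi^a_k$ and those $\rho_j$ with $\pi_j(a)\ne0$ all equal $(1+O^*(\mu))r_a$. Hence
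\begin{equation}
\|\bv^a\|\le r_a/K^2,\qquad\|\bg^a\|+\|\tilde\bg^a\|=O(r_a),\qquad\|\tilde\bg^a\|\le r_a/K^2\ \text{ for ordinary }a.\label{eq:rem}
\end{equation}

{\it Step 4: The function $\Psi$.} We use the strong convexity of the negative entropy in the $\ell_1$ norm. For $\bz\in\mathbb R^{M+1}$ put
\[
\hat z_j=\sum_az_a\pi_j(a),\qquad\check z_i=\sum_j8^{-|i-j|}\hat z_j\qquad(1\le i,j\le J).
\]
Let $m_i(\bp)=1/J+\check p_i$, let $\tilde\bG$ have columns $\tilde\bg^a$, and define
\[
\Psi(\bp)=\frac1{2L}\|\bG\bp\|^2+\|\tilde\bG\bp\|^2+\frac{54}{K^2}\sum_i\rho_i^2\,m_i(\bp)\ln m_i(\bp).
\]
On $\mathcal P$ we have $\sum_im_i\le3$. Since $\rho_i\le2^{|i-j|}\rho_j$ and $2\sum_{d\ge1}4^{-d}=2/3$, the triangle inequality gives $\sum_i\rho_i|\check z_i|\ge\frac13\sum_j\rho_j|\hat z_j|$. So the second derivative of the last term of $\Psi$ in the direction $\bz$ is
\[
\frac{54}{K^2}\sum_i\frac{\rho_i^2\check z_i^2}{m_i}\ge\frac{18}{K^2}\Big(\sum_i\rho_i|\check z_i|\Big)^2\ge\frac2{K^2}\Big(\sum_j\rho_j|\hat z_j|\Big)^2\ge2\max_k\Big\|\sum_az_a\bu^a_k\Big\|^2,
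\]
where the last step uses \eqref{eq:sig}. The two quadratic terms contribute $\frac1L\|\bG\bz\|^2+2\|\tilde\bG\bz\|^2$. Thus \eqref{eq:hess} holds.

Write $m_i^a=m_i(\bp^a)$. Then
\[
S(a,b)=\frac1L\|\bg^a-\bg^b\|^2+2\|\tilde\bg^a-\tilde\bg^b\|^2+\frac{54}{K^2}\sum_i\rho_i^2(m^a_i-m^b_i)\ln\frac{m^a_i}{m^b_i}.
\]
We have $\sum_i\rho_i^2|m^a_i-m^b_i|\le2\sum_j\rho_j^2|\pi_j(a)-\pi_j(b)|$. Each logarithm is at most $\ln(J+1)=O(\Lambda)$ in absolute value. With \eqref{eq:rem}, this gives
\begin{equation}
S(a,b)=O\big(\Lambda\max\{r_a,r_b\}^2\big)\qquad\text{for all }a,b.\label{eq:far}
\end{equation}

Suppose that $a-1$ and $a$ are both ordinary. Then both ends of their knot interval are ordinary. On this interval $m_i^a$ is affine in $a$, and its two end values differ by a factor of at most $8$. So $|\ln(m_i^a/m_i^{a-1})|\le7/n_a$. Moreover $\sum_j|\pi_j(a)-\pi_j(a-1)|=2/n_a$, and \eqref{eq:sig} gives $\|\bu^a-\bu^{a-1}\|^2=O(r_a^2/(Kn_a^2))$. Therefore
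\begin{equation}
S(a,a-1)=O\Big(\frac1{LKn_a^2}+\frac1{K^4}+\frac1{K^2n_a^2}\Big)r_a^2=O(c_ar_a^2).\label{eq:near}
\end{equation}

{\it Step 5: The interpolation inequalities.} By the definitions of $f^a$ and $\bg^a$,
\[
D(a,b)=F^b-F^a-\ip{\hat\bg^a}{\hx^b-\hx^a}-\frac\mu2\|\hx^b-\hx^a\|^2 .
\]
First let $\beta(a)\le b<a$. The points $\hx^a$ and $\hx^b$ agree on the support of $\hat\bg^a$, so the inner product vanishes. We also have
\[
F^b-F^a=\sum_{b<i\le a}(C_1c_i+\sqrt\mu)\,r_i^2,\qquad\mu\|\bet^b-\bet^a\|^2=\sqrt\mu\sum_{b<i\le a}r_i^2,
\]
and $\|\bxi^b-\bxi^a\|=O^*(r_a)$ by \eqref{eq:slow}. Hence $D(a,b)\ge\frac12C_1c_ar_a^2$. If $a$ and $a-1$ are ordinary, then $b=a-1$ and \eqref{eq:near} applies. Otherwise $c_a=\Lambda$ and \eqref{eq:far} applies, with $r_b\le2r_a$. In both cases $S(a,b)=O(c_ar_a^2)$. We fix $C_1$ large enough that $D(a,b)\ge S(a,b)$.

For the remaining pairs write $D=D_\xi+D_\eta$, assigning the first term of $F^a$ to $\bxi$ and the second to $\bet$. By \eqref{eq:slow},
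\[
\frac{r_a^2}{2\mu K}-\frac\mu2\|\bxi^a\|^2=O^*(r_a^2),\qquad\Big\|\bxi^a-\frac{r_a}{\mu K}\bm1\Big\|=O^*(r_a).
\]
The $\bxi$-part of $\bg^a$ has norm $O(r_a)$ and, by \eqref{eq:orth}, is orthogonal to $\bm1$. The definition of $D$ in Lemma \ref{lm:interp} thus gives $D_\xi(a,b)=O^*(\max\{r_a,r_b\}^2)$. Neither this bound nor \eqref{eq:far} involves $H$. We can therefore fix $H=O^*(1)$ such that
\[
S(a,b)-D_\xi(a,b)\le H\max\{r_a,r_b\}^2\qquad\text{for all }a,b.
\]
It remains to show that $D_\eta(a,b)$ is at least the right side. If $b<\beta(a)$, then
\[
D_\eta(a,b)=Hr_a^2+\frac{\sqrt\mu}2\sum_{b<i\le a}r_i^2\ge Hr_b^2,
\]
because $r_b^2-r_a^2=O^*(\mu)\sum_{b<i\le a}r_i^2$. If $b>a$, then
\[
D_\eta(a,b)=Hr_a^2+\sqrt\mu\sum_{a<i\le b}\Big(3N\,[w_i=w_{a+1}]-\frac32\Big)r_i^2\ge Hr_a^2 .
\]
To see this, cut the sum just before each occurrence of $w_{a+1}$. Each piece begins with such an occurrence and has at most $2N$ terms, and $r_i$ is decreasing.

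Lemma \ref{lm:interp} now provides $f_2$, and $\nabla F(\hx^a)=\hat\bg^a$. So (ii) holds.

{\it Step 6: The rate.} By \eqref{eq:orth} and Lemma \ref{lm:interp}, $f_2$ is constant along the direction $(\bm1,\bm0)$. Minimizing $F$ along this direction from $\hx^a$ gives
\[
F(\hx^a)-F^*\ge\frac{\bar r_a^2}{2\mu K}\ge\frac{r_a^2}{2\mu K}.
\]
By strong convexity, \eqref{eq:sig} and \eqref{eq:rem}, $F(\hx^0)-F^*\le\|\hat\bg^0\|^2/(2\mu)\le3/(2\mu K)$. Let $a\le t$ be the number of entries kept among $\omega_1,\dots,\omega_t$, so that $\bx^t=\hx^a$. Then
\begin{equation}
\frac{F(\bx^t)-F^*}{F(\bx^0)-F^*}\ge\frac{r_a^2}3\ge\frac13\exp\Big(-2C_1\mu K\sum_{i\le a}c_i\Big).\label{eq:ratio}
\end{equation}

At most $t/N$ long rounds end by step $t$, and each round has fewer than $K$ special times. So at most $K(t/N+2)$ special times lie in $[0,a+K]$. Each accounts for at most two terms $c_i=\Lambda$. A knot interval shorter than $n_0$ has an endpoint that equals $M$ or lies within distance one of a special time, and its other terms sum to at most one. Every remaining term equals $1/(LKn_0^2)$. Therefore
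\[
\sum_{i\le a}c_i=O\Big(\frac t{LK^3}+K\Lambda\Big(\frac tN+1\Big)\Big)=O\Big(\frac t{LK^3}+K\Lambda\Big).
\]
The term $K\Lambda$ changes the right side of \eqref{eq:ratio} only by a factor $1-O^*(\mu)$. The theorem follows.
\end{IEEEproof}

\begin{corollary}\label{cor:minimax}
There is an absolute constant $C$ such that the following holds for $K\ge4$, $\epsilon\le1/16$ and $\mu\le(K\ln(1/\epsilon))^{-C}$. Consider the worst-case number of BCD updates needed to reach relative accuracy $\epsilon$ when $F$ is $\mu$-strongly convex and the dimension is unrestricted. Its minimum over all fixed orders is
\begin{enumerate}
\item $\Theta(K^2L\mu^{-1}\ln(1/\epsilon))$ for problems satisfying (A1), attained by the cyclic order;
\item $\Theta(K^2\mu^{-1}\ln(1/\epsilon))$ for composite problems, attained by the plain product order.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The upper bounds are Proposition \ref{prop:cyc} and Theorem \ref{thm:comp}, with $\gamma=\mu\le1/K$. For the lower bounds take $T=\lceil K^3\mu^{-1}\ln(1/\epsilon)\rceil$. If $C$ is large, then $T\le\mu^{-2}$ and $K\ln T\le2\mu^{-1/C}\ln(1/\mu)\le\mu^{-1/C_0}$. So Theorem \ref{thm:lower} applies, with $d_k=\frac\mu2\|\cdot\|^2$. For $L=1$ its instance is composite, with $\bA=\bm I$ and $h=f_2$.
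\end{IEEEproof}

\section{Concluding Remarks}
For small $\mu$, no fixed order improves on cyclic exact BCD over all smooth convex problems by more than a constant factor. For composite problems the plain product order gains a factor $K$, and no fixed order gains more. For regularized least squares the folded order lowers the exponent of $K$ to $4/3$. We do not know whether it can be lowered to the exponent $1$ of random sampling. These are worst-case statements about unaccelerated methods, and the factor $2^{O(\sqrt{\log K})}$ in Theorem \ref{thm:ls} is large for moderate $K$.

The lower bound uses long steps in directions of small curvature. We have not proved it for block gradient steps, for problems with $\gamma$ bounded away from zero, or for moderate values of $\mu$.

\appendix
\noindent\textbf{Proof of Lemma \ref{lm:interp}}\\
Define $f_2(\bx)=\max_{\bp\in\mathcal P}\Phi(\bx,\bp)$, where
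\[
\Phi(\bx,\bp)=\sum_ap_a\big(f^a+\ip{\bg^a}{\bx-\hx^a}+\Psi(\bp^a)\big)-\Psi(\bp).
\]
The function $\Phi$ is affine in $\bx$, so $f_2$ is convex. By \eqref{eq:hess}, $\Phi$ is concave in $\bp$. Let $\bp$ and $\bp'$ be maximizers at $\bx$ and $\bx'$, and put $\bv=\bG(\bp-\bp')$. Adding their optimality conditions and integrating \eqref{eq:hess} along the segment between them gives
\begin{equation}
\ip{\bv}{\bx-\bx'}\ge\ip{\nabla\Psi(\bp)-\nabla\Psi(\bp')}{\bp-\bp'}\ge\max\Big\{\frac1L\|\bv\|^2,\ \max_k\|\bv_k\|^2\Big\}.\label{eq:coco}
\end{equation}
Taking $\bx=\bx'$ shows that $\bG\bp$ is the same for all maximizers at $\bx$. By Danskin's theorem, $f_2$ is differentiable and $\nabla f_2(\bx)=\bG\bp$. This vector lies in the convex hull of the $\bg^a$.

Inequality \eqref{eq:coco} also gives $\|\bv\|\le L\|\bx-\bx'\|$. If $\bx$ and $\bx'$ differ only in block $k$, it gives $\|\bv_k\|\le\|\bx_k-\bx'_k\|$. Thus (A1) holds.

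Finally, the derivative of $\Phi(\hx^b,\cdot)$ at $\bp^b$ in the direction $\bp^a-\bp^b$ is
\[
-D(a,b)+\Psi(\bp^a)-\Psi(\bp^b)-\ip{\nabla\Psi(\bp^b)}{\bp^a-\bp^b}\le-D(a,b)+S(a,b)\le0,
\]
by the convexity of $\Psi$ on $\mathcal P$. This holds for every $a$. Hence $\bp^b$ is a maximizer at $\hx^b$, and $\nabla f_2(\hx^b)=\bg^b$. \hfill$\blacksquare$

\end{document}
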